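# Nonparametric probability estimation for binary matrix completion: a computational dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $d_1\times d_2$ probability matrix from $n$ independent binary observations at uniformly random entries, where $d=d_1+d_2\le n\le d_1d_2$. We assume that every level set of the matrix lies in a family closed under deleting, duplicating and permuting rows and columns. If the family omits some identity matrix and the complement of some identity matrix, one polynomial-time estimator, which does not know the family, has mean squared error $(d/n)^{2/3-\gamma}$ up to logarithms, for every $\gamma>0$. The exponent $2/3$ is minimax once the family contains a certain $2\times3$ pattern and its transpose. For every other family, the planted clique conjecture rules out any polynomial-time exponent above $1/2$ for square matrices with $n=d_1d_2$. In particular, for level sets of sign rank $r$, the minimax rate is attainable in polynomial time, up to logarithms, when $r=2$. Under the conjecture, it is not attainable for any fixed $r\ge3$.

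**Assumption 1 (Sampling).** Let $P=[\![p_{ij}]\!]\in[0,1]^{d_1\times d_2}$, and write $d=d_1+d_2$, $D=d_1d_2$ and $\ell=\log d$.

1. [Independent labels] We observe $n$ i.i.d. pairs $(X_t,y_t)$. Here $X_t=e_i\otimes e_j$ for a uniformly random $(i,j)$, and $y_t\in\{0,1\}$ has conditional mean $p_{ij}$.
2. [Sample size] $d\le n\le D$.

The letters $c,C$ denote positive absolute constants whose values may change. A binary matrix is a *staircase* if the supports of its rows are totally ordered by inclusion. Submatrices, transposes and complements of staircases are staircases.

**Proposition 1 (Staircases have small nuclear norm).** Suppose that the entries of a binary $d_1\times d_2$ matrix $F$ can be partitioned into $s$ staircase submatrices. Let $M$ be any submatrix of $F$ or of its complement. Then
$$\|M\|_*\le\kappa\|M\|_F,\qquad\text{where }\kappa^2=Cs\ell^3 .$$

*Proof.* First let $M$ be a staircase. Order its rows so that column $j$ has support $\{1,\dots,h_j\}$. For $u\ge0$ and odd $b$, put $J_{u,b}=\{j:\lfloor h_j/2^u\rfloor=b\}$. By binary expansion of $h_j$, the rectangles $\{(b-1)2^u+1,\dots,b2^u\}\times J_{u,b}$ partition the support of $M$. Hence
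$$\|M\|_*\le\sum_{u,b}\sqrt{2^u|J_{u,b}|}\le\sum_{u\le\log_2d}\Big(\sum_{b\le d}\frac1b\Big)^{1/2}\Big(\sum_b b2^u|J_{u,b}|\Big)^{1/2}\le C\ell^{3/2}\|M\|_F,$$
because $\sum_b b2^u|J_{u,b}|\le\sum_jh_j=\|M\|_F^2$. In general, sum this bound over the $s$ pieces and use Cauchy–Schwarz. $\square$

## 1 Problem

A *pattern family* $\mathcal C$ is a set of binary matrices that is closed under deleting, duplicating and permuting rows and columns. For example, any fixed binary function $f$ of latent features generates the pattern family of all matrices $[\![f(x_i,z_j)]\!]$. The associated model for probabilities is
$$\mathcal S(\mathcal C)=\big\{P\in[0,1]^{d_1\times d_2}:\ \mathbb 1(P>\pi)\in\mathcal C\ \text{ for all }\pi\in[\min P,\max P)\big\}.$$
Different levels $\pi$ may use different latent features. The main example is the family $\mathcal C_r$ of *sign rank* at most $r$. It consists of the matrices $\mathbb 1(\Theta>0)$, where $\Theta$ has rank at most $r$ and no zero entry.

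For which families can $P$ be estimated at the optimal rate in polynomial time? The answer involves the following three kinds of matrices:
$$I_3=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad \bar I_3=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad \Lambda=\begin{bmatrix}0&0&1\\0&1&1\end{bmatrix}.$$
The pattern $\Lambda$ forces the statistical rate $(d/n)^{2/3}$. We show that large identity matrices $I_s$ and their complements $\bar I_s$ are the only obstacles to approaching its exponent efficiently.

## 2 Earlier solutions

Wang [2020] proposed estimating $P$ through a sequence of weighted low-rank classifications, in the spirit of Wang, Shen and Liu [2008]. Lee and Wang [2021] and Lee et al. [2021] developed this proposal into the model $\mathcal S(\mathcal C_r)$. Their error bounds concern global minimizers of nonconvex problems and carry no polynomial-time guarantee.

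Singular value thresholding [Koltchinskii et al., 2011; Chatterjee, 2015] is efficient. On $\mathcal S(\mathcal C_2)$ its guarantee is a mean squared error of $(d/n)^{1/2}$, up to logarithms.

Faster rates are known when all levels share an ordering. Pilliat et al. [2024] settled a question of Flammarion et al. [2019] for matrices whose columns are monotone after one row permutation. Their rate for square matrices is $(d/n)^{2/3}$. Graf et al. [2024] obtained the rate $d/n$ for permuted bi-isotonic matrices with a bounded number of values. Both rates hold up to logarithms, and both methods estimate a common ranking. No common ranking need exist in $\mathcal S(\mathcal C_2)$.

On the negative side, Luo and Gao [2024] proved low-degree lower bounds for block models with many blocks. Our hard instances are of this familiar type. The main new result here is the converse: excluding these instances suffices for an efficient algorithm.

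## 3 New proposal

We use the estimated level sets to decide where to apply nuclear-norm shrinkage.

1. **Tilings.** A *rectangle* is a nonempty set $R=A\times B$ of entries, with perimeter $\operatorname{per}(R)=|A|+|B|$. A *tiling* is a partition of the entries into rectangles, each labelled $0$ or $1$. We use the same letter $G$ for a tiling and its matrix of labels. Its perimeter $\operatorname{per}(G)$ is the sum over its rectangles.

2. **Sample splitting.** Form $S=\lceil\log_2n\rceil$ batches of size $m=\lfloor n/S\rfloor$. Start from $\hat P=0$, and perform steps 3–5 once per batch.

3. **Classification.** List the at most $D+1$ distinct matrices $\tilde F=\mathbb 1(\hat P>\theta)$, $\theta\in\mathbb R$.

4. **Tiling.** Apply to each $\tilde F$ the polynomial-time routines in Lemmas 2 and 5. Let $\mathcal G$ consist of all resulting tilings and the two constant tilings. Put $\rho=D\ell/m$. Let $\mathcal R$ consist of the rectangles of these tilings that have perimeter at least $\rho$.

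5. **Refitting.** Set $Z=\frac Dm\sum_ty_tX_t$, where the sum is over the current batch. Set $\lambda_R=C_0\sqrt{\rho\operatorname{per}(R)}$ for a large absolute constant $C_0$. Solve, to additive error $1$,
$$\min_{w,\,(M_R)}\ \Big\|Z-\sum_{G\in\mathcal G}w_GG-\sum_{R\in\mathcal R}M_R\Big\|_F^2+2\sum_{R\in\mathcal R}\lambda_R\|M_R\|_*,\tag{1}$$
where $w$ is a probability vector and $M_R$ is supported on $R$. Replace $\hat P$ by the fitted matrix $\sum w_GG+\sum M_R$, clipped to $[0,1]$.

Problem (1) is a convex program of polynomial size. The whole procedure therefore runs in time $d^{O(1)}$ with an absolute exponent. It does not use $\mathcal C$.

Several ingredients have earlier sources. The analysis of (1) follows Koltchinskii et al. [2011], and sums of blockwise nuclear norms appear in Ong and Lustig [2016]. Mao et al. [2018] use refinement on fresh batches for noisy sorting. Lemma 2 combines paths with few crossings [Chazelle and Welzl, 1989] with randomly sampled centers [Gupta et al., 2003].

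## 4 Examples

### 4.1 Sign rank two and mixtures of rankings

Call a binary matrix a *$T$-chain* if the following holds for it or for its transpose: the columns can be split into at most $T$ sequences, and along each sequence every row changes value at most once. In each sequence, the nondecreasing rows form one staircase and the remaining rows form another. Thus Proposition 1 applies with $s=2T$.

Every member of $\mathcal C_2$ is a $2$-chain. To see this, write $\theta_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^2$. Sort the $v_j$ by angle, separately in $[0^\circ,180^\circ)$ and $[180^\circ,360^\circ)$.

As a second example, suppose the columns of $P$ fall into $T$ unknown groups, and each group is monotone in its own unknown ordering of the rows. Then every level set is a $T$-chain.

### 4.2 Grids of staircases

Call a binary matrix a *$T$-grid* if its rows and its columns can each be split into at most $T$ groups so that every block is a staircase. The groups are unknown, and each block has its own row and column orderings. Proposition 1 applies with $s=T^2$.

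### 4.3 Sign rank three

The matrix $[\![\tfrac12-(i-j)^2]\!]$ has rank at most three. Hence $\mathcal C_3$ contains every $I_s$.

## 5 Theory

**Definition 1 (Errors).** Let $\operatorname{MSE}(P,Q)=\|P-Q\|_F^2/D$. For binary matrices, let $\operatorname{dist}(F,G)$ be the number of entries where they differ, and let $\operatorname{MCE}(F,G)=\operatorname{dist}(F,G)/D$.

**Definition 2 (Tame family).** A pattern family is *tame* if, for some $s$, it contains neither $I_s$ nor $\bar I_s$.

We use the planted clique conjecture in the following form. Fix $\beta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, between $G(2N,1/2)$ and the same graph with a clique planted on $\lfloor N^{1/2-\beta}\rfloor$ random vertices.

**Theorem 5.1 (Dichotomy).** *Let Assumption 1 hold, and let $\mathcal C$ be a pattern family.*

*(a) Suppose that $\mathcal C$ is tame. For every $\gamma\in(0,1)$ there is a constant $C_{\mathcal C,\gamma}$ such that the following holds with $\eta=C_{\mathcal C,\gamma}(d/n)^{1-\gamma}\log^6d$. For every $P\in[0,1]^{d_1\times d_2}$ and every $Q\in\mathcal S(\mathcal C)$, the estimator of Section 3 satisfies*
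$$\mathbb E\operatorname{MSE}(\hat P,P)\le\underbrace{2\operatorname{MSE}(Q,P)}_{\text{approximation error}}+\underbrace{\min\{\eta^{2/3},\,H\eta\}}_{\text{estimation error}},\tag{2}$$
*where $H$ is the number of distinct entries of $Q$. If all members of $\mathcal C$ are $T$-chains, then (2) holds with $\eta=CT^2(d/n)\log^6d$.*

*(b) Suppose that $\mathcal C$ contains $\Lambda$ and its transpose. For every $H\ge2$ and every estimator, some $P\in\mathcal S(\mathcal C)$ with at most $H$ distinct entries satisfies*
$$\mathbb E\operatorname{MSE}(\hat P,P)\ge c\min\{(d/n)^{2/3},\,Hd/n\}.$$

*(c) Suppose that $\mathcal C$ is not tame, and assume the planted clique conjecture. Fix $\gamma>0$, and take $d_1=d_2$ and $n=D$. No randomized polynomial-time estimator satisfies $\mathbb E\operatorname{MSE}(\hat P,P)\le(d/n)^{1/2+\gamma}$ for all large $d$ and all two-valued $P\in\mathcal S(\mathcal C)$.*

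**Corollary 1 (Low sign rank).** *Under Assumption 1, for $r\ge2$ the minimax MSE over $\mathcal S(\mathcal C_r)$ lies between $c(d/n)^{2/3}$ and $C(rd\log d/n)^{2/3}$. For $r=2$, the polynomial-time estimator of Section 3 has MSE at most $C(d/n)^{2/3}\log^4d$. For $r\ge3$, under the planted clique conjecture, no polynomial-time estimator attains an exponent above $1/2$ when $d_1=d_2$ and $n=D$.*

**Remark 1 (From MCE to MSE).** Lemma 6 is the mechanism behind (a). If level $\pi$ is currently classified with error $v_\pi$, one refit has MSE of order $\sqrt\eta\int\sqrt{v_\pi}\,d\pi+\eta$, plus the approximation error. On a rectangle where a classifier is constant, its mistakes form a submatrix of the true level set or of its complement. Proposition 1 therefore applies to the mistakes themselves. This fails for identity matrices, since $\|I_s\|_*=\sqrt s\,\|I_s\|_F$.

**Remark 2 (Predicting labels).** If $|p_{ij}-1/2|\ge h$ for all entries, then $\mathbb 1(\hat P>1/2)$ differs from the Bayes rule on at most a fraction $\operatorname{MSE}(\hat P,P)/h^2$ of the entries. For fixed $h$, a tame family and a boundedly-valued $P\in\mathcal S(\mathcal C)$, this is nearly $d/n$.

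**Remark 3 (Scope).** No margin or smoothness condition is used. The proofs do use uniform sampling, with independent labels when an entry is drawn twice. The general routine in Lemma 5 has its guarantee only for very large $d$, so $C_{\mathcal C,\gamma}$ is large; the bound for $T$-chains has no such cost. For the smaller bi-isotonic model, rates faster than $(d/n)^{2/3}$ are known [Pilliat et al., 2024], and we do not improve them.

## 6 Proofs

### 6.1 Tiling a corrupted level set

We say that step 4 has *quality* $(\Gamma_1,\Gamma_2)$ on $\mathcal C$, where $\Gamma_1,\Gamma_2\ge1$, if the following holds. For every $d_1\times d_2$ matrix $F\in\mathcal C$ and every binary input $\tilde F$, one of the runs on $\tilde F$ returns a tiling $G$ with
$$\mathbb E\operatorname{per}(G)\le\Gamma_1d,\qquad\mathbb E\operatorname{MCE}(G,F)\le\Gamma_2\big(\operatorname{MCE}(\tilde F,F)+d/n\big).\tag{3}$$
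The run is chosen as a function of $(F,\tilde F)$, and the expectation is over its internal randomness. The routines never see $F$.

The *overlap* of a partition into rectangles is the largest number of rectangles that meet a single row or column.

**Lemma 1.** *Suppose the columns of a binary matrix are split into $k$ ordered groups of identical columns, and row $i$ changes value $c_i$ times along this order. Put $h=\lceil\log_2k\rceil$. In polynomial time one can tile the matrix exactly, so that each column meets at most $2+2h$ rectangles and row $i$ meets at most $1+2c_ih$. In particular, a staircase with at most $k$ distinct rows has an exact tiling of overlap at most $2+2h$.*

*Proof.* Place the groups in order at the leaves of a binary tree of depth $h$. For each node and each $b\in\{0,1\}$, form a rectangle. Its columns are those below the node. Its rows are those that equal $b$ on all groups below the node and are not constant below its parent. At the root, omit the second condition. Discard empty rectangles. The remaining rectangles partition the matrix.

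A column lies below at most $1+h$ nodes. Row $i$ is nonconstant on at most $c_i$ nodes of each depth, and each such node has two children. This gives both counts. For a staircase, apply the result to the transpose, with the rows ordered by inclusion. $\square$

**Lemma 2 (Chains).** *There is a polynomial-time routine, independent of $T$, with quality $(CT\ell,11)$ on $T$-chains.*

*Proof.* The routine makes the following run for every power of two $k\le2n$, on both $\tilde F$ and its transpose.

- Draw $k$ columns of $\tilde F$ uniformly with replacement, and call them centers.
- Replace each column by a nearest center in Hamming distance, obtaining $G$.
- Order the centers along a closed tour of at most twice the optimal Hamming length, by doubling a minimum spanning tree.
- Tile $G$ by Lemma 1 in this order.

Assume without loss of generality that $T\le d$ and that the columns of $F$ form the $T$ sequences. Put $v=\operatorname{MCE}(\tilde F,F)+d/n\le2$. Choose the run with $T/v\le k\le2T/v$.

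Each sequence has Hamming length at most $d_1$, so the columns of $F$ have a closed tour of length at most $2Td_1$. A random column of $\tilde F$ differs from the same column of $F$ in at most $vd_1$ places on average. By the triangle inequality, $k'\le k+1$ random columns of $\tilde F$ have a closed tour of expected length at most
$$2Td_1+2k'vd_1\le10Td_1.\tag{4}$$
Thus the tour used by the routine has expected length at most $20Td_1$. This length bounds $\sum_ic_i$, so Lemma 1 gives $\mathbb E\operatorname{per}(G)\le CT\ell d$.

Now draw one more random column. Among the $k+1$ draws, the distances to the nearest other draw sum to at most the length of any closed tour. By exchangeability and (4), the new column has expected distance at most $10Td_1/(k+1)\le10vd_1$ from the centers. Hence $\mathbb E\operatorname{MCE}(G,\tilde F)\le10v$, which gives (3). $\square$

A $T$-grid need not have a short tour through its rows or through its columns, so it requires a different routine. This routine is run only when $d\ge16$. Put
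$$K=\big\lceil e^{\sqrt{\log\log d}}\big\rceil,\qquad q=\lfloor(\log d)^{1/3}\rfloor,\qquad L=\lceil\log\log d\rceil .$$
For a rectangle $R$, let $\mu(R)$ be the smaller of the numbers of zeros and ones of $\tilde F$ in $R$. Let $N(R)$ be the number of entries of $R$ where $\tilde F\ne F$. For a partition $\mathcal P$ into rectangles, put $\mu(\mathcal P)=\sum_{R\in\mathcal P}\mu(R)$.

In Lemmas 3 and 4, the running time is always polynomial in $d$. The stated bounds hold whenever $F$ is a $T$-grid and $d\ge d_0(T)$.

**Lemma 3 (Additive accuracy).** *Given $\tilde F$ and $R$, one can find a partition $\mathcal P$ of $R$ with overlap at most $L$ and*
$$\mu(\mathcal P)\le C\big(|R|/K^2+N(R)\big).$$

*Proof.* All matrices in this proof are restricted to $R$.

Metric $q$-median has a polynomial-time constant-factor approximation [Charikar et al., 2002]. Restricting centers to the data points loses at most a factor of two. Apply this approximation to the rows of $\tilde F$, and replace each row by its center to obtain $\tilde F_1$. Then do the same to the columns of $\tilde F_1$ to obtain $\tilde F_2$. The matrix $\tilde F_2$ is constant on each of at most $q^2$ cells, where a cell is a row cluster times a column cluster.

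Enumerate the partitions of $R$ into rectangles that are unions of cells and have overlap at most $L$. Return one that minimizes $\mu$. There are at most $q^{2q^2}\le Cd$ candidates.

For the analysis, we first round $F$. In a staircase block with $b$ columns, order the columns so that every row support is a prefix. Round each prefix length down to a multiple of $\lceil b/K^2\rceil$. Doing this in all blocks gives a matrix $F^\circ$ with $\operatorname{dist}(F^\circ,F)\le|R|/K^2$.

Each block of $F^\circ$ is a staircase with at most $K^2+1$ distinct rows and columns. For $d\ge d_0(T)$, it follows that:

- $F^\circ$ has at most $T(K^2+1)^T\le q$ distinct rows, and likewise for columns;
- by Lemma 1, $F^\circ$ has an exact tiling of overlap at most $CT\log K\le L$.

Put $\delta=\operatorname{dist}(\tilde F,F^\circ)\le|R|/K^2+N(R)$. By the first property, $F^\circ$ supplies feasible centers for both clustering problems. Therefore $\operatorname{dist}(\tilde F_1,\tilde F)\le C\delta$, and then $\operatorname{dist}(\tilde F_2,\tilde F_1)\le C\operatorname{dist}(\tilde F_1,F^\circ)\le C\delta$.

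Choose an independent uniform representative from each row cluster and each column cluster. Let $G_{ij}$ be the entry of $F^\circ$ at the representatives of $i$ and $j$. The tiling of $F^\circ$ pulls back to an exact tiling of $G$ whose partition is one of the candidates. Since $\tilde F_2$ is constant on cells,
$$\mathbb E\operatorname{dist}(G,\tilde F_2)=\operatorname{dist}(F^\circ,\tilde F_2)\le C\delta.$$
Some candidate therefore has $\mu(\mathcal P)\le\operatorname{dist}(G,\tilde F)\le C\delta$. $\square$

Lemma 3 gives no progress when $\mu(R)$ is much smaller than $|R|/K^2$. The next lemma removes this limitation.

**Lemma 4 (Relative accuracy).** *Given $\tilde F$ and $R=A\times B$, one can find a partition $\mathcal P$ of $R$ with*
$$\operatorname{per}(\mathcal P)\le(\log\log d)^2\operatorname{per}(R),\qquad\mu(\mathcal P)\le\mu(R)/\sqrt K+CN(R).$$

*Proof.* Again restrict all matrices to $R$. By complementing both $F$ and $\tilde F$ if necessary, assume that $\tilde F$ has $\mu(R)$ ones.

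For $0\le a\le\log_2|B|$, let $A_a$ be the set of rows whose number of ones in $\tilde F$ lies in $[2^a,2^{a+1})$. Let $\mu_a\ge2^a|A_a|$ be their total number of ones, so that $\sum_a\mu_a=\mu(R)$. Call a column *$a$-popular* if it has more than $|A_a|/K$ ones in $A_a$. There are at most $2^{a+1}K$ such columns.

Let $B_a$ be the set of columns that are $a'$-popular for some $a'\le a$, and put $R_a=A_a\times B_a$. Then
$$|B_a|\le\min\{|B|,\,2^{a+2}K\},\qquad|R_a|\le4K\mu_a.\tag{5}$$
Partition each nonempty $R_a$ by Lemma 3. The sets $B_a$ increase with $a$, so the indicator of $\bigcup_aR_a$ is a staircase with at most $2+\log_2d$ distinct rows. Partition its zeros by Lemma 1. Together these rectangles form $\mathcal P$.

*Perimeter.* The rectangles outside $\bigcup_aR_a$ have overlap at most $C\log\log d$. By (5), $\sum_a|B_a|\le C|B|\log K$, while $\sum_a|A_a|\le|A|$. Hence
$$\operatorname{per}(\mathcal P)\le C(\log\log d+L\log K)\operatorname{per}(R).$$
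This gives the first claim for large $d$.

*Ones outside $\bigcup_aR_a$.* Fix $a$. If a row of $A_a$ has more than $2^{a+2}$ ones in $F$, then it has more disagreements with $F$ than it has ones in $\tilde F$. We charge all its ones to these disagreements.

Consider the other rows of $A_a$. Within each of the $T^2$ staircase blocks, their supports in $F$ are nested. The union $U$ of all their supports in $F$ therefore has size at most $2^{a+2}T^2$. In these rows, every one of $\tilde F$ outside the columns $U$ is a disagreement. The columns in $U\setminus B_a$ contribute at most $|U||A_a|/K\le4T^2\mu_a/K$ further ones.

Summing over $a$, at most $4T^2\mu(R)/K+N(R)$ ones lie outside $\bigcup_aR_a$.

*Inside $\bigcup_aR_a$.* By Lemma 3 and (5), the contribution to $\mu(\mathcal P)$ is at most $C\mu(R)/K+CN(R)$. The second claim follows, since $CT^2/K\le1/\sqrt K$ for $d\ge d_0(T)$. $\square$

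**Lemma 5 (Grids).** *There is a deterministic polynomial-time routine, independent of $T$ and $\gamma$, with quality $(\ell(n/d)^\gamma,C)$ on $T$-grids whenever $d\ge d_0(T,\gamma)$.*

*Proof.* Start with the whole matrix as one rectangle. For $t=\lceil2\log(n/d)/\log K\rceil$ rounds, apply Lemma 4 to every current rectangle. A partition has at most $D$ rectangles, so this takes polynomial time. Label each final rectangle by the majority value of $\tilde F$, obtaining $G$.

The counts $N(R)$ sum to $\operatorname{dist}(\tilde F,F)$ over any partition. Summing the resulting geometric series gives
$$\operatorname{dist}(G,\tilde F)\le DK^{-t/2}+C\operatorname{dist}(\tilde F,F)\le Dd/n+C\operatorname{dist}(\tilde F,F).$$
Moreover, for large $d$,
$$\operatorname{per}(G)\le d(\log\log d)^{2t}\le d(\log\log d)^2(n/d)^{4\log\log\log d/\sqrt{\log\log d}}\le d\ell(n/d)^\gamma .\qquad\square$$

### 6.2 One refit

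**Lemma 6.** *Suppose that step 4 has quality $(\Gamma_1,\Gamma_2)$ on $\mathcal C$. Suppose also that the conclusion of Proposition 1 holds with a constant $\kappa\ge1$ for every $d_1\times d_2$ member of $\mathcal C$. Fix $Q\in\mathcal S(\mathcal C)$, and put*
$$F_\pi=\mathbb 1(Q>\pi),\qquad v_\pi=\min_\theta\operatorname{MCE}\big(\mathbb 1(\hat P>\theta),F_\pi\big).$$
*Conditionally on the earlier rounds, the next iterate $\hat P^+$ satisfies*
$$\mathbb E\operatorname{MSE}(\hat P^+,P)\le\operatorname{MSE}(Q,P)+\sqrt{\eta_0}\int_{\min Q}^{\max Q}\sqrt{v_\pi}\,d\pi+\eta_0,\qquad\eta_0=C\kappa^2\Gamma_1\Gamma_2\frac{d\ell^2}{n}.$$

*Proof.* Put $W=Z-P$ and $\tau=\rho d/D=d\ell/m$. Then $1/d\le d/n\le\tau\le Cd\ell^2/n$. The collections $\mathcal G$ and $\mathcal R$ have at most $Cd^5$ members and are independent of the current batch.

*Noise.* The restriction $W_R$ is a sum of $m$ independent centered matrices, each of operator norm at most $2\rho/\ell$. Its variance parameter is at most $\rho\operatorname{per}(R)/\ell$. The matrix Bernstein inequality [Tropp, 2012, Theorem 1.6] gives
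$$\mathbb P\big(\|W_R\|_{\rm op}>x\big)\le d\exp\Big(-\frac{\ell x^2/2}{\rho\operatorname{per}(R)+2\rho x/3}\Big).$$
Every $R\in\mathcal R$ has $\operatorname{per}(R)\ge\rho$. At $x=\lambda_R$, the bound is therefore at most $d\exp(-C_0^2\ell/(2+2C_0))$.

Apply also Hoeffding's inequality to each $\langle W,G\rangle$, and take a union bound. With probability at least $1-1/d$,
$$\|W_R\|_{\rm op}\le\lambda_R\quad(R\in\mathcal R),\qquad|\langle W,G\rangle|\le CD\sqrt{\ell/m}\le C\tau D\quad(G\in\mathcal G).\tag{6}$$
The last inequality uses $m\le d^2$. Because of clipping, the failure event contributes at most $\tau$ to the expected MSE.

*Basic inequality.* Let $\hat X$ be the fitted matrix in (1). Let $X^*=\sum w_G^*G+\sum M_R^*$ be any feasible fit. Comparing objective values gives
$$\|\hat X-P\|_F^2\le\|X^*-P\|_F^2+2\langle W,\hat X-X^*\rangle+2\sum_R\lambda_R\big(\|M_R^*\|_*-\|\hat M_R\|_*\big)+1.$$
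By (6) and the duality of the operator and nuclear norms,
$$\|\hat X-P\|_F^2\le\|X^*-P\|_F^2+4\sum_R\lambda_R\|M_R^*\|_*+C\tau D.\tag{7}$$
Clipping does not increase the left side.

*Choice of $X^*$.* All integrals below are over $[\min Q,\max Q)$. For each of the finitely many distinct $F_\pi$, choose a threshold attaining $v_\pi$ and a run satisfying (3). Call its output $G_\pi$. Write
$$F_\pi=G_\pi+\sum_{R\in G_\pi:\ \operatorname{per}(R)\ge\rho}(F_\pi-G_\pi)_R+U_\pi,$$
where $U_\pi$ is supported on the remaining rectangles of $G_\pi$. Each of these has area at most $\rho\operatorname{per}(R)$. Thus the entrywise $\ell_1$ norm satisfies $\mathbb E\|U_\pi\|_1\le\rho\Gamma_1d=\Gamma_1\tau D$.

We have $Q=\min Q+\int F_\pi\,d\pi$, and $\mathcal G$ contains both constant tilings. Integrating the decomposition therefore shows that $X^*=Q-\int U_\pi\,d\pi$ is feasible. The entries of $Q-P$ and $\int U_\pi\,d\pi$ lie in $[-1,1]$, so
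$$\mathbb E\|X^*-P\|_F^2\le\|Q-P\|_F^2+3\Gamma_1\tau D.\tag{8}$$

*Penalty.* The matrix $G_\pi$ is constant on each of its rectangles $R$. Up to sign, $(F_\pi-G_\pi)_R$ is thus a submatrix of $F_\pi$ or of its complement. Proposition 1 and Cauchy–Schwarz give
$$\sum_{R\in G_\pi}\lambda_R\|(F_\pi-G_\pi)_R\|_*\le C_0\kappa\sqrt{\rho\operatorname{per}(G_\pi)\operatorname{dist}(F_\pi,G_\pi)}.$$
By Cauchy–Schwarz again and (3), the right side has expectation at most $C_0\kappa D\sqrt{\Gamma_1\Gamma_2\tau(v_\pi+\tau)}$. By the triangle inequality, the integral of this quantity over $\pi$ bounds $\mathbb E\sum_R\lambda_R\|M_R^*\|_*$. Substitute this bound and (8) into (7), and divide by $D$. $\square$

### 6.3 Proofs of the main results

*Proof of Theorem 5.1(a).* We use Theorem 2.1 of Atminas [2017]. In matrix language, it states that for every $s$ there is a $T$ with the following property: every binary matrix with no submatrix equal to $I_s$ or $\bar I_s$, up to permutations, is a $T$-grid.

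Thus a tame family consists of $T$-grids for a fixed $T$. Proposition 1 and Lemma 5 give
$$\eta_0\le CT^2\ell^6(d/n)^{1-\gamma}\qquad\text{for }d\ge d_0(T,\gamma).$$
For smaller $d$, we have $d/n\ge1/d_0$, so (2) is trivial once $C_{\mathcal C,\gamma}$ is large. For $T$-chains, Proposition 1 and Lemma 2 give $\eta_0\le CT^2\ell^6d/n$ for all $d$. In either case we may assume $\eta_0\le1$.

Put $\Delta=\operatorname{MSE}(\hat P,Q)$ for the current iterate. We bound $\int\sqrt{v_\pi}\,d\pi$ in two ways.

First, choose the threshold $\theta=\pi$. This gives $\int v_\pi\,d\pi\le\|\hat P-Q\|_1/D\le\sqrt\Delta$, and hence $\int\sqrt{v_\pi}\,d\pi\le\Delta^{1/4}$.

Second, let $g_1,\dots,g_{H-1}$ be the gaps between consecutive values of $Q$. Let $\bar v_h$ be the classification error when $\hat P$ and $Q$ are both thresholded at the midpoint of gap $h$. An entry that is misclassified for the gaps in a set $\mathcal H$ satisfies $|\hat p_{ij}-q_{ij}|\ge\frac12\sum_{h\in\mathcal H}g_h$. Hence $\sum_hg_h^2\bar v_h\le4\Delta$, and
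$$\int\sqrt{v_\pi}\,d\pi\le\sum_hg_h\sqrt{\bar v_h}\le2\sqrt{H\Delta}.$$

Put $\zeta=\min\{\eta_0^{2/3},H\eta_0\}\ge\eta_0$. Young's inequality, applied to each of the two bounds, yields
$$\sqrt{\eta_0}\int\sqrt{v_\pi}\,d\pi\le\Delta/16+C\zeta .$$
Let $e_k$ be the expected MSE relative to $P$ after $k$ rounds, and let $a=\operatorname{MSE}(Q,P)$. Since $\mathbb E\Delta\le2e_k+2a$, Lemma 6 gives
$$e_{k+1}\le e_k/8+9a/8+C\zeta .$$
Therefore $e_S\le8^{-S}+9a/7+C\zeta$. Finally, $8^{-S}\le1/n\le\zeta$, and (2) follows by taking $\eta$ to be a constant multiple of the bound on $\eta_0$. $\square$

*Proof of Theorem 5.1(b).* By symmetry assume $d_1\ge d_2$. Set
$$J=\min\{H-1,\lfloor(n/d_1)^{1/3}\rfloor\},\qquad\delta^2=\frac{Jd_1}{64n}.$$
Then $1\le J\le d_2$ and $J\delta\le1/8$. Split the columns into $J$ nonempty groups of size at most $2d_2/J$. For $\xi\in\{0,1\}^{d_1\times J}$, define
$$p^\xi_{ij}=\tfrac14+\delta(h-1+\xi_{ih})\qquad\text{for $j$ in group }h.$$
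This matrix has at most $H$ values, all in $[1/4,3/8]$. Each nontrivial level set is zero on the groups before some $h$, equal to $\xi_{ih}$ on group $h$, and one afterwards. It arises from $\Lambda$ by deletion, duplication and permutation, so $P^\xi\in\mathcal S(\mathcal C)$.

Changing one bit of $\xi$ changes the law of the sample by a Kullback–Leibler divergence of at most
$$n\cdot\frac2{Jd_1}\cdot\frac{16\delta^2}3=\frac16 .$$
The total variation distance is then below $1/2$. Assouad's lemma bounds the worst-case MSE from below by $\delta^2/16$, which has the stated order. $\square$

*Proof of Theorem 5.1(c).* A family that is not tame contains every $I_s$ or every $\bar I_s$. Flipping all labels exchanges the two cases, so assume the first. Suppose that an estimator as in (c) exists, with $\gamma<1$ without loss of generality. Put $k=\lfloor N^{1/2-\gamma/2}\rfloor$. We construct a test for a planted $k$-clique in a graph on $2N$ vertices.

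*Adding blocks.* Take the $N\times N$ adjacency matrix between the two halves of the vertex set. A planted clique gives an all-one $k_1\times(k-k_1)$ block, and $k/3\le k_1\le2k/3$ with probability $1-o(1)$. We perform the following steps for every $k_1$ in this range.

Append $N$ rows and $N$ columns. Within the new rows and columns, plant $\lfloor N/k\rfloor$ all-one blocks of size $k_1\times(k-k_1)$, with disjoint rows and disjoint columns. Fill all other new entries with fair bits. Permute the rows and the columns uniformly, and call the result $Y$.

Suppose that the clique is present and $k_1$ is correct. Let $B$ be the indicator matrix of the union of all blocks. Then $B\in\mathcal C$. By symmetry, given $B$ and $Y$, the original block is uniform among the $\lfloor N/k\rfloor+1$ blocks.

*Generating the sample.* We use a cloning step as in Brennan et al. [2019]. Put $t=\lceil\log N\rceil$ and $p_0=2^{-1/t}$, so that $1-p_0\ge1/(2t)$. If $Y_{ij}=1$, give entry $(i,j)$ a list of $t$ ones. Otherwise give it $t$ independent $\operatorname{Ber}(p_0)$ bits, conditioned on not all being one. Since $p_0^t=1/2$, the lists outside the blocks consist of i.i.d. $\operatorname{Ber}(p_0)$ bits.

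Draw $n=4N^2$ uniform entries, and answer each draw with the next unused bit of its list. With probability $1-o(1)$, no list is exhausted. Given $B$, the sample is therefore within $o(1)$ in total variation of a sample from
$$P=p_0+(1-p_0)B .$$
This is a two-valued member of $\mathcal S(\mathcal C)$, and $d/n=1/N$.

*Recovering the block.* Run the estimator, and threshold its output at $(1+p_0)/2$ to obtain $\hat B$. By Markov's inequality, the MSE is at most $N^{-1/2-3\gamma/4}$ with probability $1-o(1)$. On this event,
$$\operatorname{dist}(\hat B,B)\le64t^2N^{3/2-3\gamma/4}.$$
Given $B$ and $\hat B$, the original block is still uniform among the blocks. On the same event, the conditional expected number of errors in its rows is thus at most $64t^2kN^{1/2-3\gamma/4}=o(k^2)$. The same holds for its columns. With probability $1-o(1)$, some row and some column of the original block each contain $o(k)$ errors.

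*The test.* For every row and every column of $\hat B$, take their two supports and keep only the original vertices. Accept if, for some $k_1$ and some such pair, both sets have size at least $k/4$ and the edge density between them is at least $3/4$.

By the previous paragraph, the test accepts with probability $1-o(1)$ when the clique is present. In $G(2N,1/2)$, the probability that any qualifying pair of sets exists is at most
$$\sum_{k/4\le a,b\le N}N^{a+b}e^{-ab/8}=o(1).$$
The test runs in polynomial time, which contradicts the conjecture. $\square$

*Proof of Corollary 1.* A staircase can be written as $[\![\mathbb 1(x_i-z_j>0)]\!]$ with no ties. Hence $\Lambda$ and its transpose belong to $\mathcal C_2$, and Theorem 5.1(b) gives the lower bound.

For the upper bound, $\mathcal C_r$ has at most $\exp(Crd\ell)$ members of size $d_1\times d_2$ [Srebro et al., 2004]. Round the entries of $P\in\mathcal S(\mathcal C_r)$ up to multiples of $1/J$. The result is determined by $J$ level sets, so there are at most $\exp(CJrd\ell)$ rounded matrices. For bounded responses, least squares over a finite class of $M$ bounded functions has risk at most a constant times the best approximation error, plus $C(1+\log M)/n$ [Györfi et al., 2002, Theorem 7.1]. This gives the bound $C(J^{-2}+Jrd\ell/n)$. If $n\ge rd\ell$, take $J=\lceil(n/(rd\ell))^{1/3}\rceil$; otherwise the claim is trivial.

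The two computational claims follow from Theorem 5.1(a) with Section 4.1, and from Theorem 5.1(c) with Section 4.3. $\square$
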